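# Control of degenerate waves from finitely many hyperplanes in dimension n ≥ 3, as the limit of internal controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $u_{tt}-\operatorname{div}(a\nabla u)$ with Dirichlet conditions in a bounded $C^2$ or convex domain of $\mathbb R^n$, $n\ge3$. The coefficient equals $|x|^\alpha$, $0\le\alpha<2$, near the interior point $0$, and is smooth and positive elsewhere. Let $\Sigma$ consist of the walls of an explicit oblique grid with sufficiently small mesh. We prove that, in a large time independent of $\varepsilon$, the observability constant of the $\varepsilon$-neighbourhood of $\Sigma$ has order $\varepsilon^{-1}$, in contrast with the order $\varepsilon^{-3}$ of boundary layers. The internal controls converge strongly to an exact control given by one square integrable force on $\Sigma$. If $a\equiv1$, any positive time suffices once the mesh is small enough. The proof rests on a spectral gap for the group generated by the reflections in the walls. For $a\equiv1$ in a convex polygon, no finite union of lines has these properties, in any time.

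## 1. Introduction

Let $T>0$ and $\alpha\in[0,2)$. Let $\Omega\subset\mathbb R^n$ be a bounded connected open set which contains the origin and is either of class $C^2$ or convex. Fix a ball $B_R=\{|x|<R\}$ with closure in $\Omega$, and a coefficient such that
$$a\in C^\infty(\overline\Omega\setminus\{0\}),\qquad a>0\ \text{ on }\overline\Omega\setminus\{0\},\qquad a(x)=|x|^\alpha\ \text{ in }B_R. \tag{1.1}$$
The model cases are $a=|x|^\alpha$ and $a\equiv1$. We compare the distributed control problem
$$\begin{cases}u_{tt}-\operatorname{div}(a\nabla u)=f\chi_\omega&\text{in }(0,T)\times\Omega,\\ u=0&\text{on }(0,T)\times\partial\Omega,\\ (u,u_t)(0)=(u^0,u^1),\end{cases} \tag{1.2}$$
with the problem in which the force is carried by an interior hypersurface $\Sigma$:
$$\begin{cases}u_{tt}-\operatorname{div}(a\nabla u)=g\,\delta_\Sigma&\text{in }(0,T)\times\Omega,\\ u=0&\text{on }(0,T)\times\partial\Omega,\\ (u,u_t)(0)=(u^0,u^1).\end{cases} \tag{1.3}$$

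Either system is *null controllable* at time $T$ if every datum of finite energy can be brought to rest at that time by an $L^2$ control. By reversibility, this is the same as exact controllability between states of finite energy. By the Hilbert Uniqueness Method [14], the squared cost of controlling (1.2) is the best constant in
$$\|v^0\|_{L^2(\Omega)}^2+\|v^1\|_{V'}^2\le C_T(\omega)\int_0^T\!\!\int_\omega|v|^2\,dx\,dt .$$
Here $V$ is the energy space and $v$ solves the *adjoint problem*
$$v_{tt}-\operatorname{div}(a\nabla v)=0,\qquad v|_{\partial\Omega}=0,\qquad (v,v_t)(0)=(v^0,v^1). \tag{1.4}$$

Let us recall what is known when $\omega=\omega_\varepsilon$ shrinks to a hypersurface. Building on work of Zuazua (see [14, Chapter VII]), Fabre [9] treated $\varepsilon$-neighbourhoods of a suitable part of the boundary for the classical wave equation. She proved that $C_T(\omega_\varepsilon)=O(\varepsilon^{-3})$ and obtained a Dirichlet control in the limit. Araújo, Demarque and Viana [2], whose paper is our starting point, did the same for $u_{tt}-(x^\alpha u_x)_x$ on $(0,1)$, with $\omega_\varepsilon=(1-\varepsilon,1)$. Boundary control for $a=|x|^\alpha$ in several dimensions is studied in [18].

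The exponent $3$ appears because the layer has volume of order $\varepsilon$ and the adjoint states vanish on the limit set. Around an interior hypersurface one may hope for $\varepsilon^{-1}$, the best order that the volume allows. The limit problem is then (1.3). The difficulty is that only the trace of $v$ is observed, and a wave can cancel its own mirror image on $\Sigma$.

- A string with fixed ends has eigenfunctions that almost vanish on any given finite set. The limit problem for one interior point is studied in [10].
- In a strictly convex planar domain, damping on an interior curve gives no uniform decay [13].
- Galkowski and Léautaud [11] obtain controllability under a transversal geometric control condition, but with *two* controls, $f_0\delta_\Sigma+f_1\delta_\Sigma'$. They show by a symmetric example that one trace does not suffice in general, and they conjecture that, for eigenfunctions, curvature of $\Sigma$ removes the obstruction.
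- Uniform lower bounds by one trace are known for eigenfunctions on curved hypersurfaces of the flat tori $\mathbb T^2$ and $\mathbb T^3$ [6].

We show that for $n\ge3$ no curvature is needed, whatever the domain. Consider the hyperplanes
$$x_1\in\eta\mathbb Z,\qquad x_1+2x_j\in\eta\mathbb Z\quad(j=2,\dots,n). \tag{1.5}$$
They are the walls of a tiling by congruent parallelepipeds. Let $\Sigma$ be their part inside $\Omega$, from which a small ball around the degenerate point may be removed. For small $\eta$ we prove the following.

- The constant $C_T(\omega_\varepsilon)$ has exact order $\varepsilon^{-1}$ when $T$ is large. If $a\equiv1$, this holds for any prescribed $T>0$, with $\eta$ depending on $T$ (Theorem 4.1).
- System (1.3) is null controllable, and its optimal control, with a smooth weight in time, is the strong limit of the internal ones (Theorem 4.2).

We know of no earlier explicit hypersurface with these properties in a general bounded domain. The restriction on the dimension is necessary: for $a\equiv1$ in a convex polygon, both conclusions fail for every finite union of lines (Theorem 4.3). In convex polyhedra of $\mathbb R^3$ we obtain a necessary and sufficient condition on fine grids with algebraic normals that include the face normals (Corollary 4.4).

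The proof has two parts. First, a wave that nearly vanishes on a wall exerts almost no shear on it. On a fine oblique grid this makes its stress tensor nearly isotropic, and conservation of momentum then forces a fixed fraction of its energy to lie near the origin. Second, near the origin such a wave is nearly odd under the reflections in the walls through that point, and a spectral gap excludes this.

Odd reflection is a classical tool for describing the sets on which a wave can vanish identically; see [1]. The spectral gap comes from Bourgain and Gamburd [5]. The rotations attached to (1.5) have the angle used by Lubotzky, Phillips and Sarnak [15]. The contrast between $n=2$ and $n\ge3$ is the one behind the Banach–Tarski paradox: subgroups of $O(2)$ are amenable.

Our thresholds on the mesh and on the time are not explicit. The method also needs the exact rotational symmetry in (1.1) near one point, although $a$ is unrestricted elsewhere and may trap rays.

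Section 2 fixes the setting, and Section 3 contains the two high-frequency estimates. The main results are stated in Section 4. Section 5 carries out the passage to the limit, Section 6 proves the negative result, and Section 7 proves the observability inequality. Appendix A verifies the spectral gap.

## 2. Preliminaries

We assume $n\ge3$, except in Theorem 4.3 and its proof, where $n\ge2$ and $a\equiv1$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, the outer normal is $\nu$, and $\mathbb S$ is the unit sphere. We write $|x\wedge\xi|^2=|x|^2|\xi|^2-|x\cdot\xi|^2$.

### 2.1. Functional spaces

Let $V$ be the completion of $C_c^\infty(\Omega)$ for $\|u\|_V^2=\int a|\nabla u|^2$. Hardy's inequality
$$(n-2+\alpha)^2\int|x|^{\alpha-2}|u|^2\le4\int|x|^\alpha|\nabla u|^2$$
and Rellich's theorem show that $V$ embeds compactly in $L^2(\Omega)$. Let $A=-\operatorname{div}(a\nabla\,\cdot)$ be the positive self-adjoint operator with form domain $V$.

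Elements of $D(A)$ are of class $H^2$ up to the boundary, away from the origin. There is also a smooth vector field $X_*$, vanishing in $B_R$, with $X_*\cdot\nu\le-1$ almost everywhere on $\partial\Omega$. See [12] for both facts.

Let $\mathcal P$ be a locally finite union of hyperplanes, and let $r>0$. If $\alpha=0$ we also allow $r=0$. Put
$$\Sigma=\{x\in\Omega\cap\mathcal P:|x|>r\},\qquad \omega_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,\mathcal P)<\varepsilon,\ |x|>r\}. \tag{2.1}$$
Let $\mu_\varepsilon=(2\varepsilon)^{-1}\chi_{\omega_\varepsilon}dx$ for $\varepsilon>0$, and let $\mu_0$ be the surface measure on $\Sigma$. We write $[u]_\varepsilon=\|u\|_{L^2(\mu_\varepsilon)}$.

**Lemma 2.1.** *For $u\in V$ and $0\le\varepsilon\le1$,*
$$[u]_\varepsilon^2\le C\|u\|\,\|u\|_V. \tag{2.2}$$
*If $\varepsilon_k\to0$ and $u_k\rightharpoonup u$ in $V$, then $[u_k]_{\varepsilon_k}\to[u]_0$. In particular, $[\,\cdot\,]_\varepsilon\to[\,\cdot\,]_0$ uniformly on bounded subsets of $V$.*

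*Proof.* Cut $u$ off inside $B_r$ if $r>0$, and extend it by zero. The result is $z\in H^1(\mathbb R^n)$, and $\int_H|z|^2\le2\|z\|_{L^2}\|\nabla z\|_{L^2}$ on every hyperplane $H$. This gives (2.2).

Two nonparallel layers overlap in a volume $O(\varepsilon^2)$. Hence $[u]_\varepsilon\to[u]_0$ for $u\in C_c^\infty(\Omega)$, and then for $u\in V$ by density. Finally, (2.2) and the compact embedding give $[u_k-u]_{\varepsilon_k}\to0$. ∎

### 2.2. Well-posedness and duality

For a solution of (1.4), the quantity
$$\mathcal E(v)=\|v(t)\|^2+\|v_t(t)\|_{V'}^2$$
is constant. The solution has *finite energy* if $(v^0,v^1)\in V\times L^2(\Omega)$.

If $g\in L^2(dt\,d\mu_\varepsilon)$, then $g\mu_\varepsilon\in L^2(0,T;V')$ by (2.2). So for $(u^0,u^1)\in V\times L^2(\Omega)$, the equation $u_{tt}+Au=g\mu_\varepsilon$ has a unique solution in $C([0,T];L^2)\cap C^1([0,T];V')$. This solution depends continuously on the source in $L^2(0,T;V')$. It is at rest at time $T$ if and only if
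$$\int_0^T\!\!\int g\,v\,d\mu_\varepsilon\,dt=\Lambda(v):=\int_\Omega(u^0v^1-u^1v^0)\,dx \tag{2.3}$$
for every finite energy solution $v$. Note that $|\Lambda(v)|\le C\mathcal E(v)^{1/2}$.

By the Riesz and uniform boundedness theorems, null controllability is therefore equivalent to the inequality $\mathcal E(v)\le C\int_0^T[v]_\varepsilon^2\,dt$ for finite energy solutions.

### 2.3. Grids and reflection groups

Let $\mathcal N\subset\mathbb R^n\setminus\{0\}$ be finite. The *grid of mesh $\eta$* is
$$\mathcal P_\eta=\{x:\ x\cdot p\in\eta\mathbb Z\text{ for some }p\in\mathcal N\}.$$
Let $\sigma_p$ be the orthogonal reflection in $p^\perp$, and let $G(\mathcal N)$ be the group generated by the $\sigma_p$, $p\in\mathcal N$.

**Definition 2.2.** The set $\mathcal N$ is *expanding* if $G(\mathcal N)$ is dense in $O(n)$ and there is $c_0>0$ such that
$$c_0\|f\|_{L^2(\mathbb S)}^2\le\sum_{p\in\mathcal N}\|f+f\circ\sigma_p\|_{L^2(\mathbb S)}^2\qquad\text{for all }f\in L^2(\mathbb S). \tag{2.4}$$

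The following consequence of [5] is proved in Appendix A.

**Proposition 2.3.** *Let $n\ge3$. If the vectors of $\mathcal N$ have algebraic coordinates and $G(\mathcal N)$ is dense in $O(n)$, then $\mathcal N$ is expanding. This applies to the set $\{e_1,e_1+2e_2,\dots,e_1+2e_n\}$, which defines (1.5).*

The next lemma will deal with rays that are almost parallel to a wall. Set $Z_p(\beta)=\{\theta\in\mathbb S:|\theta\cdot p|\le\beta|p|\}$.

**Lemma 2.4.** *If $\mathcal N$ is expanding, there is $\beta>0$ with the following property. A finite nonnegative measure $m$ on $\mathbb S$ vanishes if $(\sigma_p)_*m=m$ outside $Z_p(\beta)$ for each $p\in\mathcal N$, and*
$$c_0\,m(\mathbb S)\le4\sum_p m(Z_p(\beta)).$$

*Proof.* Otherwise there are probability measures $m_k$ with these properties for some $\beta_k\to0$. Let $m$ be a weak limit. The map $\sigma_p$ moves the points of $Z_p(\beta_k)$ by at most $2\beta_k$, so $m$ is invariant under every $\sigma_p$. By density, $m$ is the uniform measure.

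The bands are closed, so $\sum_pm(Z_p(\beta))\ge c_0/4$ for every $\beta>0$. This is false for small $\beta$. ∎

## 3. Homogeneous adjoint system

We study (1.4) at a single large frequency $1/h$. In this section $\mathcal N$ is expanding. Put $P_h=h^2A-1$ and, for complex valued $u$,
$$S=a\operatorname{Re}(h\nabla u\otimes h\nabla\bar u),\qquad \ell=|u|^2-\operatorname{tr}S .$$
We begin with the classical multiplier identity.

**Lemma 3.1.** *Let $u\in D(A)$ and let $X$ be a real Lipschitz vector field. Assume that $X(0)=0$ or that $u$ vanishes near $0$. Then*
$$\int_\Omega\Big(2S:\nabla X-\frac{X\cdot\nabla a}{a}\operatorname{tr}S+\ell\operatorname{div}X\Big)=\int_{\partial\Omega}a|h\partial_\nu u|^2X\cdot\nu+2\operatorname{Re}\int_\Omega P_hu\;X\cdot\nabla\bar u . \tag{3.1}$$
*If $X$ has compact support in $\Omega\setminus\{0\}$, it suffices that $u$ be $H^2$ near that support.*

*Proof.* If $X$ or $u$ vanishes near $0$, integrate the last term by parts and use $\nabla u=(\partial_\nu u)\nu$ on $\partial\Omega$.

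If $X(0)=0$, apply this case to $\vartheta(x/s)X$, where $\vartheta$ vanishes near $0$ and equals $1$ outside $B_1$. These fields are uniformly Lipschitz and bounded by $C|x|$. Since $|x||\nabla a|\le Ca$ and $|x|^2\le Ca$, dominated convergence applies as $s\to0$. ∎

**Definition 3.2.** A *$K$-quasimode* is a sequence $u=u_h\in D(A)$, with $h\to0$, such that $\|u\|=1$ and $\|P_hu\|\le Kh$. It is *invisible from $\mathcal P_\eta$* if there are positive numbers $\varepsilon=\varepsilon_h\to0$ such that $[u]_\varepsilon\to0$ for every fixed $r>0$ in (2.1), with $\mathcal P=\mathcal P_\eta$.

Test $P_hu$ against $\varphi u$, and apply (3.1) with $X=X_*$. This shows that every $K$-quasimode satisfies
$$\int_\Omega\operatorname{tr}S\to1,\qquad\int_\Omega\varphi\,\ell\to0\quad(\varphi\text{ Lipschitz}),\qquad\int_{\partial\Omega}|h\partial_\nu u|^2\le C_K. \tag{3.2}$$

### 3.1. Isotropy of invisible waves

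**Proposition 3.3.** *Let $F$ be a smooth field of real symmetric traceless matrices on $\overline\Omega$, vanishing near $0$, and let $K>0$. There is $C$, independent of $\eta\in(0,1]$, such that every $K$-quasimode invisible from $\mathcal P_\eta$ satisfies*
$$\limsup_{h\to0}\Big|\int_\Omega F:S\Big|\le C\eta^{1/3}.$$

*Proof.* Consider the matrices $p\otimes\tau+\tau\otimes p$ with $p\in\mathcal N$ and $\tau\perp p$. A symmetric matrix orthogonal to all of them has each $p$ as an eigenvector. It then commutes with $G(\mathcal N)$, so it is scalar. Hence these matrices span the symmetric traceless ones.

It is therefore enough to bound $\int\varphi\,S(p,\tau)$ for $\varphi$ smooth and vanishing near $0$. By (3.2) we may assume that $\eta$ is small. Choose orthonormal coordinates $x=(x',x_n)$ with $p$ parallel to $e_n$. The walls normal to $p$ are $\{x_n\in d\mathbb Z\}$, where $d=\eta/|p|$.

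Let $z=\chi u$, extended by zero outside $\Omega$. Here $\chi$ is smooth, vanishes near $0$, and equals $1$ near $\partial\Omega\cup\operatorname{supp}\varphi$. Then $\|P_hz\|\le Ch$.

*Step 1: high spatial frequencies.* Let $b\ge0$ be a bounded Lipschitz function on $\mathbb R^n$, equal to $1/a$ on $\operatorname{supp}z$. Then $-h^2\Delta z=bz+O_{L^2}(h)$ in $\Omega$.

Take $\psi\in C_c^\infty(\mathbb R^n;[0,1])$ equal to $1$ on $\{|\xi|^2\le2\sup b+1\}$. Set $z^\flat=\psi(hD)z$ and $z^\sharp=z-z^\flat$. Test the equation against $w=(1-\psi(hD))z^\sharp$. Since $[\psi(hD),b]=O(h)$ on $L^2(\mathbb R^n)$, we get
$$\|h\nabla z^\sharp\|_{L^2}^2\le(\sup b)\|z^\sharp\|_{L^2}^2+Ch\|z^\sharp\|_{L^2}+h\|h\partial_\nu z\|_{L^2(\partial\Omega)}\|w\|_{L^2(\partial\Omega)}.$$
The trace theorem bounds the last factor by $Ch^{-1/2}(\|z^\sharp\|_{L^2}+\|h\nabla z^\sharp\|_{L^2})$. By (3.2) and the choice of $\psi$,
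$$\int_{\mathbb R^n}\big(|z^\sharp|^2+|h\nabla z^\sharp|^2\big)\le Ch. \tag{3.3}$$

*Step 2: layers thinner than the wavelength.* By invisibility and the mean value inequality, there are $s_h\in(-\varepsilon,\varepsilon)$ with
$$\sum_{k\in\mathbb Z}\int|z(x',s_h+kd)|^2\,dx'\to0 .$$
Put $\kappa=\eta^{1/3}$. For $\kappa h<d$, define
$$L=\{x:\ x_n-s_h\in[0,\kappa h]+d\mathbb Z\},\qquad\langle f\rangle=\frac d{\kappa h}\int_Lf\,dx,$$
$$N^2=\langle|h\partial_nz|^2\rangle,\qquad B^2=\langle|h\nabla'z|^2\rangle .$$
Integration across each layer gives $\langle|z|^2\rangle\le o(1)+2\kappa^2N^2$.

On each hyperplane $\{x_n=\text{const}\}$, Plancherel's theorem gives $\|h\nabla'z^\flat\|_{L^2}\le C\|z^\flat\|_{L^2}$. With (3.3), this yields
$$B^2\le C\langle|z|^2\rangle+C\langle|z^\sharp|^2+|h\nabla z^\sharp|^2\rangle\le o(1)+C\kappa^2N^2+C\eta/\kappa . \tag{3.4}$$

*Step 3: two sawtooth multipliers.* Let $q(x_n)$ be the $d$-periodic Lipschitz function with
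$$q(s_h)=0,\qquad q'=1-\frac d{\kappa h}\chi_L.$$
It satisfies $|q|\le d$. Apply (3.1) to $z$ with $X=qe_n$. All terms in which $q$ is not differentiated are $O(\eta)$, so
$$\big\langle a|h\partial_nz|^2-a|h\nabla'z|^2+|z|^2\big\rangle\le C.$$
Thus $N^2\le C(1+B^2)$. Inserting this in (3.4), for small $\eta$ we obtain
$$B^2\le C\eta^{2/3}+o(1),\qquad N^2\le C+o(1).$$

Now apply (3.1) to $z$ with $X=\varphi q\tau$. Since $\tau\cdot\nabla q=0$, we have $\operatorname{div}X=O(\eta)$. The only term containing $q'$ is $2\varphi q'S(e_n,\tau)$. Therefore
$$\Big|\int_\Omega\varphi\,S(e_n,\tau)\Big|\le CNB+C\eta\le C\eta^{1/3}+o(1).\qquad∎$$

For a vector field $X$, define
$$\mathcal DX=\frac2n\operatorname{div}X-\frac{X\cdot\nabla a}a=\frac2n\,a^{n/2}\operatorname{div}(a^{-n/2}X).$$

**Corollary 3.4.** *Let $X$ be smooth on $\overline\Omega$, equal to a constant multiple of $x$ near $0$, and such that $X\cdot\nu\le0$. Every $K$-quasimode invisible from $\mathcal P_\eta$, $\eta\le1$, satisfies*
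$$\limsup\int_\Omega(\mathcal DX)\operatorname{tr}S\le C_{X,K}\,\eta^{1/3}+2\|a^{-1/2}X\|_\infty\limsup h^{-1}\|P_hu\| .$$

*Proof.* Use (3.1) and (3.2). The traceless symmetric part of $\nabla X$ vanishes near $0$, so Proposition 3.3 applies to it. ∎

### 3.2. Waves near a vertex of the grid

The next statement is local and does not involve $\eta$. Put $D=B_R\setminus\{0\}$.

**Proposition 3.5.** *There is $\delta\in(0,R)$, depending only on $\mathcal N$, $\alpha$ and $R$, with the following property. Let $h,\varepsilon\to0^+$, and let $u\in H^2_{\rm loc}(D)$ be bounded in $L^2(D)$, with $\|P_hu\|_{L^2(D)}=o(h)$. Suppose that for every compact $Q\subset D$ and every $p\in\mathcal N$,*
$$\frac1\varepsilon\int_{Q\cap\{\operatorname{dist}(x,p^\perp)<\varepsilon\}}|u|^2\to0.$$
*Then $\int\varphi\,|x\wedge h\nabla u|^2\to0$ for every radial $\varphi\ge0$ in $C_c^\infty(B_\delta\setminus\{0\})$.*

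*Proof.* Since $a$ is radial in $B_R$, the functions $w_p=u+u\circ\sigma_p$ also satisfy $P_hw_p=o(h)$. By interior regularity, $h\nabla u$ and $h^2\nabla^2u$ are bounded in $L^2_{\rm loc}(D)$.

It suffices to argue along a subsequence. So we may assume that $u$ and $w_p$ have semiclassical measures $\mathfrak m$ and $\mathfrak m_p$ on $T^*D$. These measures give the limits of local quadratic expressions in the function and its gradient $h\nabla$. They are carried by $\{a|\xi|^2=1\}$, and they are invariant over $D$ under the Hamiltonian flow of $a|\xi|^2$ [19, Chapter 5]. We call the orbits *rays*.

In Steps 1 and 2 we fix $p$, take it parallel to $e_n$, and write $w=w_p$.

*Step 1: the normal derivative of $w$ is small in the layer.* Let $\chi\in C_c^\infty(D)$ be even in $x_n$, and put $z=\chi w$. With $b$ chosen as before, $(-h^2\Delta-b)z=O(h)$ in $L^2(\mathbb R^n)$.

Write $z=z_1+z_2$ with $z_1=\psi(hD')z$, where $\psi\in C_c^\infty(\mathbb R^{n-1};[0,1])$ equals $1$ on $\{|\xi'|^2\le2\sup b+1\}$. Both parts solve the same equation up to $O(h)$. The frequency support of $z_2$ then gives $\|z_2\|_{L^2}+\|h^2\Delta z_2\|_{L^2}=O(h)$. Hence
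$$\sup_{x_n}\int|h\partial_nz_2|^2\,dx'=O(h).$$

Let $I=(-\varepsilon,\varepsilon)$. The equation for $z_1$ gives
$$\int_{x_n\in I}|h^2\partial_n^2z_1|^2\le C\int_{x_n\in I}|z|^2+Ch^2 .$$
Every even $f\in H^2(I)$ satisfies
$$\int_I|f'|^2\le Ch^{-2}\int_I|f|^2+C\min(h,\varepsilon)^2\int_I|f''|^2 .$$
For $\varepsilon\le h$ this follows from $f'(0)=0$, and for $\varepsilon\ge h$ it is the usual interpolation inequality. Apply it to $z_1$ and use $\min(h,\varepsilon)^2\le h\varepsilon$. We obtain
$$\frac1\varepsilon\int_{x_n\in I}\big(|z|^2+|h\partial_nz|^2\big)\le\frac C\varepsilon\int_{x_n\in I}|z|^2+Ch\to0 . \tag{3.5}$$

*Step 2: $\mathfrak m_p$ vanishes on rays that cross $p^\perp$ transversally in $D$.* Let $0\le\phi\in C_c^\infty(\{0<|x'|<R\})$. Let $\Theta\in C_c^\infty(-1,1)$ be even, equal to $1$ near $0$, and nonincreasing on $[0,1)$. For small fixed $s>0$, apply (3.1) to $w$ with
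$$X=\phi(x')\,\Theta(x_n/s)\,\max\big(-1,\min(x_n/\varepsilon,1)\big)\,e_n .$$
For small $\varepsilon$ we have
$$\partial_nX_n=\phi\,\big(\varepsilon^{-1}\chi_{\{|x_n|<\varepsilon\}}-s^{-1}|\Theta'(x_n/s)|\big).$$
In (3.1) this function multiplies $2S_{nn}+\ell$, which is at most $a|h\partial_nw|^2+|w|^2$. So the layer contributes at most $o(1)$, by (3.5).

The tangential derivatives of $\phi$ multiply terms containing $h\partial_nw$. Also $\partial_na=O(s)$ on the support of $X$. With $Q_s=\operatorname{supp}\phi\times[-s,s]$, the limit $h\to0$ gives
$$\frac2s\int\phi\,|\Theta'(x_n/s)|\,a\,\xi_n^2\,d\mathfrak m_p\le C\Big(\int_{x\in Q_s}\xi_n^2\,d\mathfrak m_p\Big)^{1/2}+Cs . \tag{3.6}$$

The section $\{x_n=0,\ \xi_n\ne0\}$ is transversal to the flow. Near it, $\mathfrak m_p$ is the product of Lebesgue measure along the rays and a measure on the section. In particular, $\mathfrak m_p$ gives the section zero mass, so the right side of (3.6) tends to $0$ with $s$.

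If a point of the section with $\phi(x')>0$ belonged to $\operatorname{supp}\mathfrak m_p$, the product structure would keep the left side bounded away from $0$. Thus the section misses the support, and the claim follows by invariance.

*Step 3: geometry of the rays.* Take $\beta$ from Lemma 2.4, and let
$$E_p=\{(x,\xi):\ 0<|x|<\delta,\ x\wedge\xi\ne0,\ \xi/|\xi|\notin Z_p(\beta)\}.$$
We claim that, for small $\delta$, every ray through $E_p$ crosses $p^\perp$ transversally without leaving $D$, forwards or backwards in time.

If $\alpha=0$, the ray is a line that avoids $0$. It meets $p^\perp$ within distance $\delta/\beta$ of $x$, so it suffices that $\delta(1+1/\beta)<R$.

Let $\alpha>0$. The ray is a geodesic of $|x|^{-\alpha}dx^2$ and lies in the plane spanned by $x$ and $\xi$. Identify this plane with $\mathbb C$ and put $k=1-\alpha/2<1$. The map $y\mapsto y^k$, continued along the ray, sends it to a straight line that avoids $0$. Hence, inside $B_R$, the polar angle of the ray has nonzero derivative and varies by at least
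$$\tfrac2k\arccos\big((\delta/R)^k\big).$$
This exceeds $\pi$ for small $\delta$. Since $\xi\cdot p\neq0$, the hyperplane $p^\perp$ cuts the plane along a line through $0$, and the ray crosses that line transversally.

By Step 2, $\mathfrak m_p=0$ on $E_p$.

*Step 4: the spectral gap.* Let $\sigma_p$ act on both $x$ and $\xi$. From $u\circ\sigma_p=w_p-u$ we get
$$(\sigma_p)_*\mathfrak m=\mathfrak m\ \text{ on }E_p,\qquad\mathfrak m_p\le2\big(\mathfrak m+(\sigma_p)_*\mathfrak m\big)\ \text{ on }T^*D. \tag{3.7}$$

The weight $W=\varphi(x)|x\wedge\xi|^2$ is invariant under $O(n)$, and the operator $(-\Delta_{\mathbb S})^{1/2}$ commutes with $O(n)$. Apply (2.4) to $h(-\Delta_{\mathbb S})^{1/2}u$ on each sphere centred at $0$, integrate against $\varphi$, and let $h\to0$. This gives
$$c_0\int W\,d\mathfrak m\le\sum_p\int W\,d\mathfrak m_p . \tag{3.8}$$

Let $m$ be the image of $W\mathfrak m$ under $(x,\xi)\mapsto\xi/|\xi|$. By (3.7), $m$ is invariant under $\sigma_p$ outside $Z_p(\beta)$. By Step 3 and (3.7), the right side of (3.8) is at most $4\sum_pm(Z_p(\beta))$. Lemma 2.4 gives $m=0$, which is the assertion. ∎

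## 4. Statements of the main results

The first result is the observability inequality, with its exact dependence on $\varepsilon$.

**Theorem 4.1.** *Let $n\ge3$, let $\Omega$ and $a$ be as in Section 1, and let $\mathcal N$ be expanding. Define $\Sigma$ and $\omega_\varepsilon$ by (2.1) with $\mathcal P=\mathcal P_\eta$.*

*(a) There is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there are $r,T,\varepsilon_0,C>0$ such that every finite energy solution of (1.4) satisfies*
$$\|v^0\|^2+\|v^1\|_{V'}^2\le\frac C\varepsilon\int_0^T\!\!\int_{\omega_\varepsilon}|v|^2\,dx\,dt,\qquad0<\varepsilon\le\varepsilon_0, \tag{4.1}$$
$$\|v^0\|^2+\|v^1\|_{V'}^2\le C\int_0^T\!\!\int_\Sigma|v|^2\,d\mu_0\,dt . \tag{4.2}$$

*(b) Suppose that $a\equiv1$ and $\mathcal N\subset\mathbb Z^n$, and take $r=0$. For every $T>0$ there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, inequalities (4.1) and (4.2) hold with some $\varepsilon_0,C>0$.*

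Both parts apply to the grid (1.5). The power of $\varepsilon$ is optimal: testing with a fixed eigenfunction and using (2.2) gives $C_T(\omega_\varepsilon)\ge c/\varepsilon$. Inequality (4.2) also gives
$$\|\phi\|_{L^2(\Sigma)}\ge c\|\phi\|_{L^2(\Omega)}$$
for every eigenfunction $\phi$ of $A$, with $c$ independent of the eigenvalue.

The second result identifies the limit of the controls. We use a smooth weight in time, as in [8].

**Theorem 4.2.** *In either case of Theorem 4.1, system (1.3) is null controllable at time $T$.*

*Moreover, let $T_1>T$, and let $\zeta\in C_c^\infty(0,T_1)$ be real and equal to $1$ on an interval of length $T$. Fix $(u^0,u^1)\in V\times L^2(\Omega)$. Let $f_\varepsilon$ and $g$ be the functions of least $L^2$ norm such that $\zeta f_\varepsilon$ and $\zeta g$ bring (1.2), with $\omega=\omega_\varepsilon$, and (1.3) to rest at time $T_1$. Denote the corresponding states by $u_\varepsilon$ and $u$. Then, as $\varepsilon\to0$:*

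*(a) $2\varepsilon\|f_\varepsilon\|^2_{L^2((0,T_1)\times\omega_\varepsilon)}\to\|g\|^2_{L^2((0,T_1)\times\Sigma)}$;*

*(b) $\zeta f_\varepsilon\chi_{\omega_\varepsilon}\to\zeta g\,\delta_\Sigma$ strongly in $L^2(0,T_1;V')$;*

*(c) $u_\varepsilon\to u$ strongly in $C([0,T_1];L^2(\Omega))\cap C^1([0,T_1];V')$.*

The third result shows that a condition on the reflection group is needed.

**Theorem 4.3.** *Let $n\ge2$ and $a\equiv1$. Let $\Omega$ be a bounded convex polytope, let $\mathcal P$ be a finite union of hyperplanes, and take $r=0$. Let $G\subset O(n)$ be generated by the reflections $\sigma_p$, where $p$ runs over the normals to these hyperplanes and to the facets of $\Omega$.*

*If $G$ is amenable as a discrete group, then for every $T>0$ system (1.3) is not null controllable, and $\varepsilon\,C_T(\omega_\varepsilon)\to\infty$ as $\varepsilon\to0$. The hypothesis on $G$ always holds when $n=2$.*

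**Corollary 4.4.** *Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron containing $0$, with $a\equiv1$ and $r=0$. Suppose that $\mathcal N$ consists of algebraic vectors and contains a normal to each face.*

- *If $G(\mathcal N)$ is infinite and has no invariant line, then for every small $\eta$ system (1.3) is null controllable from $\Omega\cap\mathcal P_\eta$ in some time.*
- *Otherwise, it is not null controllable from $\Omega\cap\mathcal P_\eta$ for any $\eta$ or any $T$.*

For the cubic grid in $(-1,1)^n$, with $a\equiv1$ and $1/\eta\in\mathbb N$, the eigenfunction $\prod_j\sin(\pi x_j/\eta)$ even gives $C_T(\omega_\varepsilon)\ge c\varepsilon^{-3}$. Slanting the walls as in (1.5) thus lowers the exponent to $1$ when $n\ge3$ and the mesh is small.

## 5. Passage to the limit

Here we deduce Theorem 4.2 from Theorem 4.1. We may take all functions real. Null controllability of (1.3) follows from (4.2) and Section 2.2.

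Write $\|\cdot\|_\varepsilon$ for the norm of $L^2(dt\,d\mu_\varepsilon)$. By Theorem 4.1 and translation in time,
$$\mathcal E(v)\le C\|\zeta v\|_\varepsilon^2,\qquad0\le\varepsilon\le\varepsilon_0 . \tag{5.1}$$
Put $g_\varepsilon=2\varepsilon f_\varepsilon$ and $g_0=g$. By (2.3) and (5.1), these optimal controls exist, and $g_\varepsilon$ represents $\Lambda$ on the closure of $\{\zeta v\}$. With $I_\varepsilon(v)=2\Lambda(v)-\|\zeta v\|_\varepsilon^2$, we therefore have
$$\|g_\varepsilon-\zeta v\|_\varepsilon^2=\|g_\varepsilon\|_\varepsilon^2-I_\varepsilon(v),\qquad\|g_\varepsilon\|_\varepsilon^2=\sup_vI_\varepsilon(v), \tag{5.2}$$
where $v$ ranges over finite energy solutions.

*Proof of (a).* Lemma 2.1 gives $I_\varepsilon(v)\to I_0(v)$ for each $v$. Hence $\liminf\|g_\varepsilon\|_\varepsilon\ge\|g_0\|_0$.

For the converse, choose $v_\varepsilon$ with $I_\varepsilon(v_\varepsilon)\ge\|g_\varepsilon\|_\varepsilon^2-\varepsilon$. By (5.1), both $\mathcal E(v_\varepsilon)$ and $\|\zeta v_\varepsilon\|_\varepsilon$ are bounded.

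Let $J_\tau$ be convolution in time with a standard mollifier $j_\tau$ supported in $(-\tau,\tau)$. Then $\zeta J_\tau v_\varepsilon=J_\tau(\zeta v_\varepsilon)+\mathcal R$, where
$$\mathcal R(t)=\int j_\tau(s)\big(\zeta(t)-\zeta(t-s)\big)v_\varepsilon(t-s)\,ds .$$
The kernel has $L^1(ds)$ norm $O(\tau)$, and its derivative in $s$ has $L^1(ds)$ norm $O(1)$. The first bound gives $\|\mathcal R(t)\|\le C\tau$. Since $A^{1/2}v=-\partial_tA^{-1/2}v_t$, the second bound and an integration by parts give $\|\mathcal R(t)\|_V\le C$. By (2.2),
$$\|\zeta J_\tau v_\varepsilon\|_\varepsilon\le\|\zeta v_\varepsilon\|_\varepsilon+C\tau^{1/2}.$$

Next, $\Lambda(J_\tau v_\varepsilon)-\Lambda(v_\varepsilon)\to0$ as $\tau\to0$, uniformly in $\varepsilon$. Indeed, a time translation of $v_\varepsilon$ can be moved onto the fixed datum $(u^0,u^1)$, on which the wave group acts continuously.

For fixed $\tau$, the functions $J_\tau v_\varepsilon(t)$ are bounded in $V$. Lemma 2.1 then gives $I_\varepsilon(J_\tau v_\varepsilon)-I_0(J_\tau v_\varepsilon)\to0$ as $\varepsilon\to0$. Since $I_0\le\|g_0\|_0^2$, letting $\varepsilon\to0$ and then $\tau\to0$ yields $\limsup\|g_\varepsilon\|_\varepsilon\le\|g_0\|_0$. This proves (a).

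*Proof of (b) and (c).* By (a) and (5.2), $\|g_\varepsilon-\zeta v\|_\varepsilon\to\|g_0-\zeta v\|_0$ for each $v$. By Lemma 2.1 and polarization, $\zeta v\mu_\varepsilon\to\zeta v\mu_0$ in $L^2(0,T_1;V')$. Using (2.2), we obtain
$$\limsup_{\varepsilon\to0}\|g_\varepsilon\mu_\varepsilon-g_0\mu_0\|_{L^2(0,T_1;V')}\le C\|g_0-\zeta v\|_0 .$$
The right side can be made arbitrarily small by the choice of $v$. This proves (b), and (c) follows by continuous dependence. ∎

## 6. Proof of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Fix $T$. By Section 2.2 and Lemma 2.1, both conclusions follow if (4.2) fails. We construct solutions whose traces cancel in pairs.

*Step 1: directions.* Since $G$ is countable, there is $\theta\in\mathbb S$ fixed by no element of $G$ other than the identity. The directions $\gamma\theta$, $\gamma\in G$, are then distinct. None is parallel to a facet or to a hyperplane of $\mathcal P$.

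Call a billiard trajectory *regular* if it avoids the faces of codimension at least two. In a convex polyhedral cone, the number of reflections of a regular trajectory is bounded by a constant depending only on the cone [17]. In the plane this follows by unfolding an angle. The facets that meet a sufficiently small ball have a common point. Hence a regular trajectory in $\Omega$ has at most $N=N(\Omega,T)$ reflections during $[0,T]$.

Let $\mathcal W\subset G$ be the set of products of at most $N+1$ generating reflections. For a finite nonempty $F\subset G$, put
$$\partial F=\{\gamma\in G:\ \mathcal W\gamma\text{ meets both }F\text{ and }G\setminus F\}.$$
By Følner's criterion, $|\partial F|/|F|$ can be made arbitrarily small.

For $\gamma\in F$, let $O_\gamma\subset\Omega$ be the set of starting points of trajectories with velocity $\gamma\theta$ that are regular on $[0,T]$. It is open and has full measure. Take $\chi_\gamma\in C_c^\infty(O_\gamma;[0,1])$, and set $\chi_\gamma=0$ for $\gamma\notin F$.

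*Step 2: the method of images.* Split $\chi_\gamma$ into finitely many smooth pieces $\chi$ with small supports. For each piece, the trajectories issued from $\operatorname{supp}\chi$ hit the same facets in the same order, up to a time slightly larger than $T$. Let $\rho_1,\dots,\rho_k$ be the affine reflections in these facets, and put
$$U(t,x)=\chi(x-t\gamma\theta)\,e^{i\lambda(\gamma\theta\cdot x-t)} .$$
Let $w$ be the sum, over all $\gamma$ and all pieces, of
$$\det\gamma\sum_{m=0}^k(-1)^m\,U(t,\rho_1\cdots\rho_mx).$$
By convexity, during $[0,T]$ each term meets $\partial\Omega$ only in the facets through which it enters and leaves. There it cancels with the preceding or the following term. Thus $w=0$ on $[0,T]\times\partial\Omega$.

The function $w_{tt}-\Delta w$ is a finite sum of fixed smooth amplitudes times oscillating exponentials. It is bounded in $L^1(0,T;L^2)$ and tends to $0$ in $L^1(0,T;V')$ as $\lambda\to\infty$.

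Let $v$ be the exact solution with the same initial data as $w$. Then $v-w$ is bounded in $C([0,T];V)$ and tends to $0$ in $C([0,T];L^2)$. By (2.2), its trace on $\Sigma$ tends to $0$.

*Step 3: phases.* The terms of $w$ contain constant factors $e^{i\lambda b}$, with $b$ in a finite set. Add to this set the numbers $c\,\gamma\theta\cdot p$, for each hyperplane $H=\{x\cdot p=c\}$ of $\mathcal P$ with $|p|=1$, and each direction $\gamma\theta$ that occurs in $w$.

By Dirichlet's approximation theorem, there is a sequence $\lambda\to\infty$ along which all these $e^{i\lambda b}$ tend to $1$. Along it,
$$w=\sum_{\gamma\in G}\det\gamma\;A_\gamma(t,x)\,e^{i\lambda(\gamma\theta\cdot x-t)}+o(1)$$
uniformly, and the sum is finite. Here $A_\gamma(t,x)=\chi_{\gamma_0}(x_0)$, where $(x_0,\gamma_0\theta)$ is the initial state of the trajectory that has state $(x,\gamma\theta)$ at time $t$. The value is $0$ if there is no such regular trajectory.

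Two distinct directions $\gamma\theta$ and $\gamma'\theta$ have the same component along $H$ only when $\gamma'=\sigma_p\gamma$. The Riemann–Lebesgue lemma therefore gives
$$\|v(0)\|^2\to\sum_{\gamma\in F}\|\chi_\gamma\|^2,\qquad\int_0^T\!\!\int_{H\cap\Omega}|v|^2\to\frac12\sum_{\gamma\in G}\int_0^T\!\!\int_{H\cap\Omega}|A_\gamma-A_{\sigma_p\gamma}|^2 . \tag{6.1}$$

*Step 4: conclusion.* Let each $\chi_\gamma$, $\gamma\in F$, increase to $1$ on $O_\gamma$. The first limit in (6.1) tends to $|F||\Omega|$.

By unfolding, the points whose trajectory with velocity $\gamma\theta$ is not regular lie in countably many hyperplanes parallel to $\gamma\theta$. These cut $H$ in a null set. Hence, if $\mathcal W\gamma\subset F$, both $A_\gamma$ and $A_{\sigma_p\gamma}$ tend to $1$ almost everywhere on $(0,T)\times(H\cap\Omega)$. If $\mathcal W\gamma\cap F=\emptyset$, both vanish.

All amplitudes lie in $[0,1]$, so the second limit in (6.1) has upper limit at most $CT|\partial F|$. Inequality (4.2) would thus give $|F|\le C|\partial F|$ for every $F$, which contradicts Følner's criterion.

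Finally, $O(2)$ is solvable, so all its subgroups are amenable. ∎

*Proof of Corollary 4.4.* In the first case, $G(\mathcal N)$ is dense by Lemma A.1. Then Proposition 2.3 and Theorem 4.1(a) apply. In the second case, $G(\mathcal N)$ is finite or conjugate to a subgroup of $O(1)\times O(2)$. It is then amenable, and Theorem 4.3 applies. ∎

## 7. Proof of Theorem 4.1

We first reduce the theorem to a stationary estimate. The reduction follows the resolvent method of [7, 16] and the compactness–uniqueness argument of [3]. We give the details because the constants must be uniform in $\varepsilon$.

**Lemma 7.1.** *Fix $\eta$ and $r<R$. Suppose that*
$$\|u\|^2\le C[u]_\varepsilon^2+M^2h^{-2}\|P_hu\|^2 \tag{7.1}$$
*for all $u\in D(A)$ and all sufficiently small $h,\varepsilon>0$. Then (4.1) and (4.2) hold for every $T\ge20M$.*

*Proof.* Choose a real $\zeta\in C_c^\infty(0,T)$ with $\|\zeta\|_{L^2}=1$ and $\|\zeta'\|_{L^2}\le4/T$. For a solution $v$, the function $W=\zeta v$ satisfies
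$$W_{tt}+AW=2(\zeta'v)_t-\zeta''v.$$
Take the Fourier transform in time. Apply (7.1) to $\widehat W(\lambda)$ with $h=1/|\lambda|\le h_0$, where $h_0$ is small and $h_0\|\zeta''\|_{L^2}\le\|\zeta'\|_{L^2}$.

Since $\|v(t)\|^2\le\mathcal E(v)$, Plancherel's theorem bounds the total contribution of the last term of (7.1) by
$$9M^2\|\zeta'\|_{L^2}^2\,\mathcal E(v)\le\tfrac9{25}\mathcal E(v).$$
An expansion in eigenfunctions shows that $\int\|W\|^2dt-\frac12\mathcal E(v)$ is a compact quadratic form on $L^2\times V'$. So is the contribution of the frequencies $|\lambda|\le1/h_0$. Hence
$$\mathcal E(v)\le C\int\zeta^2[v]_\varepsilon^2\,dt+\mathcal K(v), \tag{7.2}$$
with $\mathcal K$ compact and independent of $\varepsilon$. By Lemma 2.1, this also holds for $\varepsilon=0$.

Suppose that (4.1) fails for all $C$ and $\varepsilon_0$. Then there are $\varepsilon_k\to0$ and solutions $v_k$ with $\mathcal E(v_k)=1$ and $\int_0^T[v_k]^2_{\varepsilon_k}dt\to0$. By (7.2), a weak limit $v$ is nonzero.

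Let $J_\tau$ be the mollifier of Section 5. For small $\tau$, the solution $w=J_\tau v$ is nonzero and $\operatorname{supp}\zeta\subset(\tau,T-\tau)$. Since $J_\tau v_k(t)\rightharpoonup w(t)$ in $V$, Lemma 2.1 shows that $w$ vanishes on $(\tau,T-\tau)\times\Sigma$.

All time derivatives of $w$ have finite energy and vanish on the same set. By (7.2) with $\varepsilon=0$, they span a finite-dimensional space. So $w$ involves only finitely many eigenvalues, and some eigenfunction $\phi\ne0$ vanishes on $\Sigma$.

For $p\in\mathcal N$, the function $\phi+\phi\circ\sigma_p$ solves the eigenvalue equation in $B_R\setminus\{0\}$, where it is analytic. Both of its Cauchy data vanish on $p^\perp\cap\{r<|x|<R\}$, so it vanishes identically. By (2.4), $\phi=0$ in $B_R$. Unique continuation in $\Omega\setminus\{0\}$ gives $\phi=0$, a contradiction.

This proves (4.1), and (4.2) follows by letting $\varepsilon\to0$. ∎

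We also need a multiplier adapted to the boundary. Let $\Gamma_\rho=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le2\rho\}$.

**Lemma 7.2.** *For small $\rho>0$ there is a smooth field $Y_\rho$, vanishing in $B_{R/2}$, such that*
$$Y_\rho\cdot\nu\le0,\qquad\|Y_\rho\|_\infty\le t(\rho),\qquad\mathcal DY_\rho\ge\chi_{\Gamma_\rho}-t(\rho),$$
*where $t(\rho)\to0$ as $\rho\to0$.*

*Proof.* Take $f\in C_c^\infty(\mathbb R^n;[0,1])$ equal to $1$ on $\Gamma_\rho$ and supported within distance $3\rho$ of $\partial\Omega$. Let $\Phi$ be the Newtonian potential with $\Delta\Phi=\frac n2f$. The support of $f$ has measure tending to $0$, so $t_0=\|\nabla\Phi\|_\infty\to0$.

Let $\vartheta$ be a fixed cutoff, equal to $0$ in $B_{R/2}$ and to $1$ outside $B_R$. Put $Y_\rho=\vartheta\nabla\Phi+t_0X_*$. Then $Y_\rho\cdot\nu\le0$, $Y_\rho=O(t_0)$ and $\mathcal DY_\rho=f+O(t_0)$. ∎

*Proof of Theorem 4.1(a).* Take $\delta$ from Proposition 3.5, and fix a nonzero radial $\varphi\ge0$ in $C_c^\infty(B_\delta\setminus\{0\})$. We first construct a field $X$, admissible in Corollary 3.4, with
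$$\mathcal DX\ge1-C_1\varphi\quad\text{in }\Omega\setminus\{0\}. \tag{7.3}$$

Fix a small $\rho$ with $t(\rho)\le\frac12$, and a cutoff $\vartheta_0\in C_c^\infty(B_{R/2})$ equal to $1$ near $0$. Put
$$X_0=2Y_\rho+\frac{\vartheta_0\,x}{2-\alpha}.$$
Since $\mathcal Dx=2-\alpha$ in $B_R$, we have $\mathcal DX_0\ge1$ near $0$ and near $\partial\Omega$.

Choose $f_1\in C_c^\infty(\Omega\setminus\{0\})$ with $f_1\ge\max(0,1-\mathcal DX_0)$. Then choose $C_1\ge0$ with $\int a^{-n/2}(f_1-C_1\varphi)=0$. On a connected open set, a test function with zero integral is the divergence of a test field. So there is $Z\in C_c^\infty(\Omega\setminus\{0\};\mathbb R^n)$ with
$$\operatorname{div}Z=\tfrac n2\,a^{-n/2}(f_1-C_1\varphi).$$
The field $X=X_0+a^{n/2}Z$ satisfies (7.3). Neither $X$ nor $\varphi$ depends on $\eta$.

Now let $u$ be a $1$-quasimode, invisible from $\mathcal P_\eta$, with $\|P_hu\|=o(h)$. Corollary 3.4, (3.2) and (7.3) give
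$$1\le C_1\limsup\int\varphi\operatorname{tr}S+C\eta^{1/3}. \tag{7.4}$$
Let $\Pi=I-x\otimes x/|x|^2$. The hyperplanes $p^\perp$ belong to the grid, so Proposition 3.5 gives
$$\int\varphi\,\Pi:S=\int\varphi\,|x|^{\alpha-2}\,|x\wedge h\nabla u|^2\to0 .$$
The matrix $\Pi-\frac{n-1}nI$ is traceless. Hence Proposition 3.3 yields $\limsup\int\varphi\operatorname{tr}S\le C\eta^{1/3}$.

Together with (7.4), this gives $1\le C\eta^{1/3}$, with $C$ independent of $\eta$. So there is $\eta_0>0$ such that no quasimode of this kind exists for $\eta\le\eta_0$.

Fix such an $\eta$. We claim that for some integer $k>1/R$, inequality (7.1) holds with $r=1/k$ and $C=M^2=k$, for all $h,\varepsilon\le1/k$. Otherwise, normalized counterexamples for $k\to\infty$ would form an invisible quasimode with $\|P_hu\|=o(h)$. Lemma 7.1 completes the proof. ∎

*Proof of Theorem 4.1(b).* Put $K=20/T$. We show that for small $\eta$ there is no $K$-quasimode with $[u]_{\varepsilon_h}\to0$, where $\varepsilon_h\to0^+$ and $r=0$. By the same contradiction argument, this gives (7.1) with $M=1/K$, and Lemma 7.1 applies.

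*Step 1: a quantitative form of Proposition 3.5.* Use that proposition with $\alpha=0$ and $R=1$, and fix a nonzero $\varphi$ as in its statement. For each $s>0$ there is $C_s$ such that, for $h,\varepsilon\le1/C_s$ and $u\in H^2(B_1)$,
$$\int\varphi|x\wedge h\nabla u|^2\le s\int_{B_1}|u|^2+C_s\Big(h^{-2}\int_{B_1}|P_hu|^2+\frac1\varepsilon\sum_p\int_{B_1\cap\{\operatorname{dist}(x,p^\perp)<\varepsilon\}}|u|^2\Big). \tag{7.5}$$
If not, take counterexamples with $C_s\to\infty$, normalized in $L^2(B_1)$. By Caccioppoli's inequality, the left side is at most $C(1+\int_{B_1}|P_hu|^2)$. So the bracket tends to $0$, while the left side stays above $s$. This contradicts Proposition 3.5.

*Step 2: the interior.* Let $u$ be a $K$-quasimode with $[u]_{\varepsilon_h}\to0$. Since $\mathcal N\subset\mathbb Z^n$, the hyperplanes $y+p^\perp$ belong to the grid for every $y\in\eta\mathbb Z^n$.

For each such $y$ with $B(y,\rho)\subset\Omega$, apply (7.5) to $u(y+\rho\,\cdot)$, with parameters $h/\rho$ and $\varepsilon/\rho$. Return to the original variables, multiply by $(\eta/\rho)^n$, and sum over $y$.

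By rotation invariance, $\int\varphi(z)|z\wedge\xi|^2dz$ is a positive multiple of $|\xi|^2$. When $\eta/\rho$ is small, the corresponding Riemann sums are therefore at least $c|\xi|^2$. Also $(\eta/\rho)^n\sum_y\chi_{B(y,\rho)}\le C$. We obtain
$$\limsup\int_{\Omega\setminus\Gamma_\rho}|h\nabla u|^2\le C_2\big(s+C_s\rho^2K^2\big), \tag{7.6}$$
where $C_2$ depends only on $\varphi$.

*Step 3: the boundary strip.* Corollary 3.4 with $X=Y_\rho$ gives
$$\limsup\int_{\Gamma_\rho}|h\nabla u|^2\le(1+2K)\,t(\rho)+C_{\rho,K}\,\eta^{1/3}. \tag{7.7}$$
Choose $s$, then $\rho$, then $\eta_0$, so small that the right sides of (7.6) and (7.7) add up to less than $1$ for all $\eta\le\eta_0$. This contradicts $\int_\Omega|h\nabla u|^2\to1$. ∎

## Appendix A. The spectral gap for algebraic normals

We use the following theorem of Bourgain and Gamburd [5]; see also [4].

*If two elements $R_1,R_2\in SO(3)$ have algebraic entries and generate a dense subgroup, then there is $C$ with the following property. In every continuous unitary representation $\pi$ of $SO(3)$, each vector $f$ lies within distance $C\max_i\|\pi(R_i)f-f\|$ of the invariant vectors.*

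**Lemma A.1.** *An infinite subgroup of $O(3)$ which is generated by reflections and has no invariant line is dense.*

*Proof.* The identity component of its closure is either a circle group or $SO(3)$. This component is a normal subgroup, so in the first case its axis would be an invariant line. Thus the closure contains $SO(3)$ and a reflection. ∎

*Proof of Proposition 2.3.* Write $G=G(\mathcal N)$. All norms below are those of $L^2(\mathbb S)$. Let $\Delta(f)^2$ denote the right side of (2.4). Writing $\gamma\in G$ as a product of generators, we get
$$\|f\circ\gamma-(\det\gamma)f\|\le C_\gamma\,\Delta(f). \tag{A.1}$$

Fix $p\in\mathcal N$. The orbit $Gp$ is dense in a sphere. It consists of algebraic vectors whose reflections belong to $G$. Choose linearly independent $p_1,p_2,p_3\in Gp$ at mutual angles less than $\pi/6$, and let $E$ be their span.

A line of $E$ that is invariant under the three reflections must be parallel or orthogonal to each $p_i$, which is impossible. The group they generate on $E$ is also infinite. Indeed, the finite irreducible reflection groups of rank three are the Platonic ones, and their mirrors make angles of at least $\pi/5$.

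By Lemma A.1, the rotations $\sigma_{p_1}\sigma_{p_2}$ and $\sigma_{p_2}\sigma_{p_3}$ generate a dense subgroup of $SO(E)$. They have algebraic entries in an orthonormal basis obtained by the Gram–Schmidt process. The quoted theorem and (A.1) give
$$\|f\circ k-f\|\le C\Delta(f) \tag{A.2}$$
for all $k\in SO(E)$, acting trivially on $E^\perp$. By (A.1), the same holds on $SO(\gamma E)$ for each $\gamma\in G$, with a constant depending on $\gamma$.

Since $G$ is dense, the Lie algebras of finitely many of the groups $SO(\gamma E)$ span $\mathfrak{so}(n)$. The product of these groups contains a neighbourhood of the identity. By compactness and connectedness, every rotation is a product of a bounded number of their elements. So (A.2) holds uniformly for $k\in SO(n)$.

Averaging over $k$ gives $\|f-f_0\|\le C\Delta(f)$, where $f_0$ is the mean of $f$. Also $2\|f_0\|\le\|f+f\circ\sigma_p\|$. These two bounds prove (2.4).

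For the example, $\sigma_{e_1}\sigma_{e_1+2e_j}$ is a rotation of the $(x_1,x_j)$-plane whose angle has cosine $-3/5$. It has infinite order, because $-6/5$ is not an algebraic integer. The closure of $G$ therefore contains all rotations of the $(x_1,x_j)$-planes, and these generate $SO(n)$. It also contains a reflection, so it equals $O(n)$. ∎

## References

1. M. Agranovsky, E. T. Quinto, Injectivity sets for the Radon transform over circles and complete systems of radial functions, *J. Funct. Anal.* 139 (1996).
2. B. S. V. Araújo, R. Demarque, L. Viana, Boundary null controllability of degenerate wave equation as the limit of internal controllability, arXiv:2311.08084.
3. C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* 30 (1992).
4. Y. Benoist, N. de Saxcé, A spectral gap theorem in simple Lie groups, *Invent. Math.* 205 (2016).
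5. J. Bourgain, A. Gamburd, On the spectral gap for finitely-generated subgroups of SU(2), *Invent. Math.* 171 (2008).
6. J. Bourgain, Z. Rudnick, Restriction of toral eigenfunctions to hypersurfaces and nodal sets, *Geom. Funct. Anal.* 22 (2012).
7. N. Burq, M. Zworski, Geometric control in the presence of a black box, *J. Amer. Math. Soc.* 17 (2004).
8. S. Ervedoza, E. Zuazua, A systematic method for building smooth controls for smooth data, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010).
9. C. Fabre, Exact boundary controllability of the wave equation as the limit of internal controllability, *SIAM J. Control Optim.* 30 (1992).
10. C. Fabre, J.-P. Puel, Pointwise controllability as limit of internal controllability for the wave equation in one space dimension, *Portugal. Math.* 51 (1994).
11. J. Galkowski, M. Léautaud, Control from an interior hypersurface, arXiv:1711.03939.
12. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
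13. S. Jaffard, M. Tucsnak, E. Zuazua, Singular internal stabilization of the wave equation, *J. Differential Equations* 145 (1998).
14. J.-L. Lions, *Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués*, Tome 1, Masson, 1988.
15. A. Lubotzky, R. Phillips, P. Sarnak, Hecke operators and distributing points on the sphere I, *Comm. Pure Appl. Math.* 39 (1986).
16. L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, *J. Funct. Anal.* 218 (2005).
17. Ya. G. Sinai, Billiard trajectories in a polyhedral angle, *Russian Math. Surveys* 33 (1978).
18. D.-H. Yang, B.-Z. Guo, Approximation of degenerate hyperbolic equations with interior degeneracy and applications to controllability, arXiv:2605.09069.
19. M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
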